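# Selection from Linear Scores on Few Queries: Error Sublinear in the Output Length under Approximate DP

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential mechanism selects one of $d$ candidates with error $O(b/\varepsilon)$, where $b=\log d$ is the length of the output. When the candidates are sets of $k$ items, this is the rate of basic composition. Better rates are known for special families, such as all $k$-sets or the spanning trees of a graph.

We show that approximate differential privacy (DP) allows a polynomially better rate without any structure in the family. Suppose that each loss is an affine function of $N$ sensitivity-one queries, with coefficients of $\ell_1$ norm at most one, and that $\log(4N)\le\sqrt b$. For every $A\ge1$, $\varepsilon\le1$ and $\delta\ge b^{-A}$, we give an $(\varepsilon,\delta)$-DP mechanism with expected error $O(b^{1-c_A}/\varepsilon)$, where $c_A=\Omega(1/\log(2A))$. The bound does not depend on the number of records or on the data universe. It extends to shallow circuits of minima, maxima and averages, and it has an ex-post version.

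The mechanism maximizes the entropy of its output together with the entropies of random sketches of that output at many lengths. The result is asymptotic: $c_A$ is small, and we do not reach the square-root rate of the lower bound.

## 1 Introduction

A private analysis often ends with a choice: a model, a hyperparameter, or a set of features. Differential privacy (Dwork et al., 2006a,b) limits how much one record can influence that choice.

**Definition 1 (DP).** A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$ for all neighboring datasets $D\sim D'$ and all sets $S$ of outputs. The case $\delta=0$ is called *pure* DP.

**Paying for the Winner.** Liu and Talwar (2019) showed that returning the best of many private runs costs only a constant times the budget of one run. Papernot and Steinke (2022) and Cohen et al. (2023) refined this. Ghazi et al. (2025) allowed the runs to have different budgets, and charged, ex post, roughly twice the budget of the winner.

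The number of candidates has thus left the privacy bound, but it remains in the accuracy bound. Scores computed on sensitive data must be noised, and the largest of $d$ Laplace variables of scale $1/\varepsilon$ is of order $b/\varepsilon$, where $b=\log d$. This is also the error of the exponential mechanism (McSherry and Talwar, 2007). At a fixed accuracy, the budget therefore grows linearly with the length of the winner.

**Structured Winners.** This matters when the winner is a combinatorial object. Suppose we have $N$ items, such as public models with private validation scores, and must choose $k$ of them subject to some constraints. One record may change all $N$ scores. Here $b$ can be about $k\log N$, and the exponential mechanism loses $O(k\log N/\varepsilon)$ in average score.

The factor $k$ improves to $\sqrt k$ for unconstrained top-$k$ selection (Durfee and Rogers, 2019; Qiao et al., 2021; Cohen and Lyu, 2023) and for spanning trees (Pagh et al., 2025). In these problems a greedy algorithm builds the answer one item at a time, so advanced composition applies. Convexity gives a similar gain (Talwar et al., 2015; Gopi et al., 2022). A general family has neither property.

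One can instead release all the scores. The error then grows with $\sqrt N$, or with the square root of the number of records (Hardt and Rothblum, 2010; see Fitzsimons, 2026, and Zou, 2026, for pure DP). When $N\ge k^2$ and the number of records is unrestricted, we know of no earlier bound for general families that is sublinear in $k$ with $\varepsilon\le1$ and $\delta\le1/k$.

### 1.1 Our Contributions

We give such a bound. Our main result (Theorem 7) applies to any $e^b$ losses that are affine in $N$ sensitivity-one queries, with coefficients of $\ell_1$ norm at most one. For all $\varepsilon,\delta\in(0,1]$ and every integer $r\ge2$, it gives an $(\varepsilon,\delta)$-DP mechanism with expected error

$$
O\!\left(\frac{\delta^{-1/r}}{\varepsilon}\;b^{1-\gamma_r}\,\log^{\gamma_r}(4N)\right),
\qquad \gamma_r=\Theta(1/\log r).
$$

With a larger logarithmic factor, it also covers shallow circuits of minima, maxima and averages.

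It follows that, for *every* family of sets of size at most $k$, the best total weight can be found up to $O(k^{2-c_A}\log(4N)/\varepsilon)$ when $\delta\ge k^{-A}$ (Corollary 11). There is also an ex-post mechanism whose budget, at fixed accuracy and $\delta$, is sublinear in the length of the shortest acceptable answer (Theorem 12).

Two of the hypotheses are necessary. No such improvement is possible under pure DP, or when $\log N$ is comparable to $b$ (Proposition 13).

The same proposition gives a lower bound of order $\sqrt{b\log N}/\varepsilon$, and we fall short of matching it. Our exponent is small and tends to zero as $\delta$ does. The constants are too large for practical use.

**Technique.** Regard the coefficient vector of a candidate as a distribution over signed queries. A *sketch* of the candidate is a sequence of independent samples from it. The exponential mechanism trades expected loss against the entropy of the output. We also reward the entropies of its sketches, at geometrically increasing lengths and with geometrically decreasing weights. Each added length reduces the sensitivity of the output distribution by a constant factor. The main step is to show that these factors multiply in $L_r$.

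Several ingredients are borrowed. Sketching is Maurey's empirical method (Pisier, 1981), which Fitzsimons (2026) applies to changes in the dataset. Conditioning on a few samples to reduce variance is the idea behind the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Koolen et al. (2010) regularize by the entropy of marginals, and weights on nested levels recall the nested logit model (McFadden, 1978). Zou (2026) also proves privacy through derivatives of log-probabilities.

## 2 Preliminaries

Logarithms are natural and $H$ denotes Shannon entropy. We write $\|X\|_r=(\mathbb E|X|^r)^{1/r}$ for a random variable $X$, and $\partial_v$ for the derivative in direction $v$.

**DP Selection Problem.** A map $q$ from datasets to $\mathbb R^N$ satisfies $\|q(D)-q(D')\|_\infty\le1$ whenever $D\sim D'$. Nothing else is assumed about $q$ or the neighboring relation. There is a public nonempty set $\mathcal Y$ of at most $e^b$ candidates, where $b>0$, and each has a public loss $f_y:\mathbb R^N\to\mathbb R$. The *error* of a mechanism is

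$$
\sup_D\Big(\mathbb E_{y\sim\mathcal M(D)}f_y(q(D))-\min_y f_y(q(D))\Big).
$$

**Losses.** Fix an integer $K\ge1$. Let $\mathcal F_0$ consist of the functions $x\mapsto\langle w,x\rangle+c$ with $\|w\|_1\le1$. Let $\mathcal F_{h+1}$ consist of the finite convex combinations of maxima and minima of at most $K$ functions from $\mathcal F_h$. All these functions are $1$-Lipschitz in $\ell_\infty$. We assume throughout that every $f_y$ lies in $\mathcal F_h$, and put

$$
\ell=(1+h^2\log K)\log(4N).
$$

The affine case is $h=0$.

The next lemma smooths a loss and represents its gradient by a slowly varying distribution on $\Sigma=\{\pm e_1,\dots,\pm e_N\}$.

**Lemma 2.** *Let $f\in\mathcal F_h$ and $\eta>0$. There are a smooth function $\tilde f$ with $|\tilde f-f|\le2h^2\log K/\eta$, and distributions $a^x$ on $\Sigma$ depending smoothly on $x$, such that*

$$
\mathbb E_{Z\sim a^x}Z=\tfrac12\nabla\tilde f(x),\qquad
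a^x(z)\ge\frac1{4N},\qquad
|\partial_v\log a^x(z)|\le\eta\quad\text{for }\|v\|_\infty\le1 .
$$

*If $h=0$, then $\tilde f=f$ and $a^x$ does not depend on $x$.*

*Proof.* We first construct distributions $\alpha^x$ with mean $\nabla\tilde f(x)$. For an affine function, put mass $|w_i|$ on $\operatorname{sign}(w_i)e_i$ and spread the remaining mass uniformly.

For $h\ge1$, let $\beta=\eta/(2h)$. Working upward, replace each maximum or minimum by $\pm\beta^{-1}\log\sum_s e^{\pm\beta\tilde f_s}$. This adds at most $\log K/\beta$ to the approximation error. The new gradient is $\sum_s\pi_s\nabla\tilde f_s$, where $\pi_s\propto e^{\pm\beta\tilde f_s}$, so we take $\alpha=\sum_s\pi_s\alpha_s$. All gradients have $\ell_1$ norm at most one, and hence $|\partial_v\pi_s|\le2\beta\pi_s$. For a convex combination, combine the distributions with the same weights.

After $h$ levels, the error is at most $h\log K/\beta$ and $|\partial_v\alpha|\le2h\beta\,\alpha=\eta\,\alpha$. Let $a^x$ be the equal mixture of $\alpha^x$ and the uniform distribution. ∎

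**From Moments to Privacy.** Our mechanisms sample from $p^{q(D)}$, where $(p^x)_{x\in\mathbb R^N}$ is a smooth family of positive distributions on $\mathcal Y$.

**Lemma 3.** *Let $\varepsilon,\delta\in(0,1]$ and $r\ge2$. Suppose that for all $x$ and all $\|v\|_\infty\le1$,*

$$
\|\partial_v\log p^x(Y)\|_r\le\tfrac12\varepsilon\delta^{1/r},\qquad Y\sim p^x .
$$

*Then sampling from $p^{q(D)}$ is $(\varepsilon,\delta)$-DP.*

*Proof.* Fix $D\sim D'$ and $S\subseteq\mathcal Y$. Put $v=q(D)-q(D')$ and $g(t)=p^{q(D')+tv}(S)$. By Hölder's inequality,

$$
g'\le\tfrac12\varepsilon\delta^{1/r}g^{1-1/r}\le\tfrac12\varepsilon(g+\delta).
$$

Thus $g(1)+\delta\le e^{\varepsilon/2}(g(0)+\delta)$. The claim follows since $e^{1/2}-1<1$. ∎

**A Moment Inequality.** We use the following result of Rio (2009). If $r\ge2$ and $X_1,\dots,X_t$ are martingale differences, then

$$
\Big\|\sum_sX_s\Big\|_r^2\le(r-1)\sum_s\|X_s\|_r^2 .\tag{1}
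$$

## 3 Warm-Up: Entropy-Regularized Selection

### 3.1 Classic Exponential Mechanism

The exponential mechanism samples from the distribution $p$ that maximizes $-\lambda\,\mathbb E_{y\sim p}f_y(x)+H(p)$. Comparison with a point mass bounds its error by $b/\lambda$. Each log-probability changes by at most $2\lambda$ between neighbors, so $\lambda=\varepsilon/2$ gives pure DP with error $2b/\varepsilon$.

We can add any regularizer with range $O(b)$ and lose only a constant factor in the error. We look for one that lets us take $\lambda$ much larger than $\varepsilon$.

### 3.2 Regularizing by the Entropy of Sketches

Algorithm 1 adds the entropies of sketches. The sketches serve only to define the objective; none is released.

> **Algorithm 1: Selection with Sketch Entropies**
>
> **Parameters:** $\lambda,\eta>0$, lengths $j_1,\dots,j_m$, and weights $\Lambda_1,\dots,\Lambda_m>0$.
> **Input:** Dataset $D$.
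>
> 1. Let $x=q(D)$. Apply Lemma 2 to each $f_y$ to obtain $\tilde f_y$ and $a_y^x$.
> 2. For a distribution $p$ on $\mathcal Y$, let $\nu_i=\sum_yp(y)\,(a_y^x)^{\otimes j_i}$.
> 3. Let $p^x$ maximize $\;-\lambda\sum_yp(y)\tilde f_y(x)+H(p)+\sum_{i=1}^m\Lambda_iH(\nu_i)$.
> 4. Return a sample from $p^x$.

Below, $\Gamma$ denotes any upper bound on $\log(4N)\sum_i\Lambda_ij_i$.

**Lemma 4 (Utility).** *The error of Algorithm 1 is at most $(b+\Gamma)/\lambda+4h^2\log K/\eta$.*

*Proof.* The entropy terms sum to a number in $[0,b+\Gamma]$. Comparing $p^x$ with a point mass gives $\mathbb E_{y\sim p^x}\tilde f_y(x)\le\min_y\tilde f_y(x)+(b+\Gamma)/\lambda$. Now replace $\tilde f_y$ by $f_y$ on both sides using Lemma 2. ∎

To analyze privacy, fix $x$. Draw $Y\sim p^x$ and, given $Y$, draw $Z_1,Z_2,\dots$ independently from $a_Y^x$. Put $j_0=1$, and let $\sigma_i=(Z_1,\dots,Z_{j_i})$ for $0\le i\le m$. Norms of functions of these variables are taken under this joint law. Define

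$$
U_i\phi=\mathbb E[\phi(\sigma_i)\mid Y],\qquad
V_iu=\mathbb E[u(Y)\mid\sigma_i],\qquad
P_i=U_iV_i,\qquad
Q=I+\sum_{i=1}^m\Lambda_iP_i .
$$

The operator $P_i$ describes sketching a candidate and then redrawing the candidate given its sketch.

Both $U_i$ and $V_i$ are contractions in every $L_r$, and they are adjoint in $L_2$. Hence $P_i$ is positive semidefinite and $Q$ is invertible. The next lemma shows that $Q^{-1}$ governs the response of the mechanism to a change in the data.

**Lemma 5 (Response).** *The distribution $p^x$ is positive and smooth in $x$. For $\|v\|_\infty\le1$, the function $L=\partial_v\log p^x$ satisfies*

$$
L=u-\mathbb Eu(Y),\qquad u=Q^{-1}(\lambda U_0\phi+B),
$$

*for some functions $\phi$ and $B$ with $|\phi|\le2$ and $|B|\le2\eta\Gamma$ everywhere. If $h=0$, then $B=0$.*

*Proof.* The objective is strictly concave. The term $H(p)$ has infinite inward slope at the boundary of the simplex. The other terms have bounded gradient in $p$, because $\nu_i\ge(4N)^{-j_i}$. So the maximizer is unique and interior. The Hessian there is negative definite, and the implicit function theorem gives smoothness.

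The optimality condition is

$$
\log p^x(y)+\sum_i\Lambda_i\,(U_i\log\nu_i)(y)=-\lambda\tilde f_y(x)+c(x),\tag{2}
$$

where $c(x)$ does not depend on $y$. We differentiate it in direction $v$.

On the right, $-\partial_v\tilde f_y=(U_0\phi)(y)$ for $\phi(z)=-2\langle z,v\rangle$.

On the left, let $s_t=\partial_v\log a_Y^x(Z_t)$ and $S_i=\sum_{t\le j_i}s_t$. Then $\partial_v\log\nu_i=\mathbb E[L(Y)+S_i\mid\sigma_i]$, and so

$$
\partial_v(U_i\log\nu_i)=P_iL+U_i\,\mathbb E[S_i\mid\sigma_i]+\mathbb E[S_i\log\nu_i(\sigma_i)\mid Y].
$$

The second term has absolute value at most $\eta j_i$.

For the third, note that $s_t$ has mean zero given $Y$ and the other symbols of $\sigma_i$. In $\mathbb E[s_t\log\nu_i(\sigma_i)\mid Y]$, we may therefore replace $\nu_i(\sigma_i)$ by the conditional probability, under $\nu_i$, of the $t$th symbol given the others. That probability lies in $[1/(4N),1]$. So the third term has absolute value at most $\eta j_i\log(4N)$.

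Moving these terms to the right of (2) gives $QL=\lambda U_0\phi+B+\partial_vc$ with $|B|\le2\eta\Gamma$. If $h=0$, every $s_t$ vanishes and $B=0$. Finally, $Q^{-1}$ maps constants to constants, and $\mathbb EL(Y)=\partial_v\sum_yp^x(y)=0$. ∎

### 3.3 A Sketch of Length One

For $r=2$, we can bound $Q^{-1}$ by the spectral theorem, and one sample is enough.

**Theorem 6 (Large $\delta$).** *For losses in $\mathcal F_0$ and $\varepsilon,\delta\in(0,1]$, there is an $(\varepsilon,\delta)$-DP mechanism with error at most $4\varepsilon^{-1}\sqrt{b\log(4N)/\delta}$.*

*Proof.* Take $m=j_1=1$, $\Lambda_1=\Lambda=b/\log(4N)$ and $\lambda=\frac12\varepsilon\sqrt{\delta\Lambda}$. Then $Q=I+\Lambda U_0U_0^*$. The $L_2$ operator norm of $Q^{-1}U_0$ is at most

$$
\sup_{s\ge0}\frac{s}{1+\Lambda s^2}=\frac1{2\sqrt\Lambda}.
$$

Lemma 5 gives $\|L\|_2\le\|u\|_2\le\lambda/\sqrt\Lambda=\frac12\varepsilon\sqrt\delta$. Apply Lemmas 3 and 4 with $\Gamma=b$. ∎

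This improves on the exponential mechanism only when $\delta>1/b$. For counting queries on about $b$ records, such a $\delta$ allows publishing a random record. A meaningful guarantee needs higher moments.

## 4 Selection with Sublinear Error

We now state the main result. For an integer $r\ge2$, let

$$
\gamma_r=\frac{\log(3/2)}{\log(4374\,r)} .
$$

**Theorem 7 (Sublinear Error).** *Let $r\ge2$ be an integer and $\varepsilon,\delta\in(0,1]$. For any set of at most $e^b$ candidates with losses in $\mathcal F_h$, there is an $(\varepsilon,\delta)$-DP mechanism with error at most*

$$
\frac{528\,\delta^{-1/r}}{\varepsilon}\;b^{1-\gamma_r}\,\ell^{\gamma_r}.
$$

We first explain the idea. For large $r$, we use only that $P_i$ is a contraction in $L_r$. This lets us invert $I+\theta P_i$ for $\theta<1$, but not for the large weight of Theorem 6. One sketch therefore yields only a constant gain.

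To compound these gains, we give each sketch half the combined weight of all longer sketches and of $H(p)$. A long sketch can estimate any function of the form $U_k\phi$ coming from a much shorter one. On such a function, all the longer sketches act almost as the identity, and together they outweigh $P_k$. The resulting linear system is nearly triangular.

For the rest of this section, fix $J=729r$ and use

$$
j_i=J^i,\qquad w_i=(3/2)^{m-i},\qquad\Lambda_i=w_i/2 .
$$

These weights satisfy

$$
1+\sum_{i>k}\Lambda_i=w_k\qquad(0\le k\le m).\tag{3}
$$

### 4.1 Bounding the Response

**Lemma 8.** *For $0\le k<i\le m$, there is a linear map $R_{ik}$ from functions of $\sigma_k$ to functions of $\sigma_i$ such that*

$$
P_iU_k=U_k-U_iR_{ik},\qquad\|R_{ik}\phi\|_r\le2\sqrt{r/J^{i-k}}\;\|\phi\|_r .
$$

*Proof.* Split $\sigma_i$ into $t=J^{i-k}$ blocks of length $j_k$. Let $\bar\phi(\sigma_i)$ be the average of $\phi$ over the blocks, and put $g=U_k\phi=U_i\bar\phi$. Define

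$$
R_{ik}\phi=\bar\phi-V_ig=\mathbb E[\bar\phi(\sigma_i)-g(Y)\mid\sigma_i].
$$

Then $U_iR_{ik}\phi=g-P_ig$, which is the claimed identity.

The blocks are independent given $Y$. Hence $\bar\phi(\sigma_i)-g(Y)$ is an average of $t$ martingale differences, each of norm at most $2\|\phi\|_r$. By (1), its norm is at most $2\sqrt{r/t}\,\|\phi\|_r$. Conditioning on $\sigma_i$ does not increase this norm. ∎

**Lemma 9.** *For $0\le k\le m$, every function $\phi$ of $\sigma_k$, and every function $B$ of $Y$,*

$$
\|Q^{-1}U_k\phi\|_r\le\frac{6\cdot4^k}{w_k}\|\phi\|_r,
\qquad
\|Q^{-1}B\|_r\le4^{m+1}\|B\|_r .
$$

*Proof.* Consider tuples $\psi=(\psi_0,\dots,\psi_m)$, where $\psi_k$ is a function of $\sigma_k$. Give them the norm $\|\psi\|_*=\sum_k4^k\|\psi_k\|_r$. Define a block operator $G$ on tuples by

$$
G_{ik}=\begin{cases}
0,&i=0,\\
\tfrac12V_iU_k,&1\le i\le k,\\
-\tfrac12R_{ik},&i>k.
\end{cases}
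$$

By Lemma 8 and (3),

$$
\begin{aligned}
QU_k\psi_k
&=U_k\psi_k+\sum_{i>k}\Lambda_i\big(U_k\psi_k-U_iR_{ik}\psi_k\big)+\sum_{1\le i\le k}\Lambda_iU_iV_iU_k\psi_k\\
&=w_kU_k\psi_k+\sum_iw_iU_iG_{ik}\psi_k .
\end{aligned}
$$

Summing over $k$ gives

$$
Q\sum_kU_k\psi_k=\sum_iw_iU_i\big((I+G)\psi\big)_i .\tag{4}
$$

We next show that $G$ is a strict contraction. Since $r\ge2$, we have $\sqrt J-4=27\sqrt r-4\ge24\sqrt r$. For every $k$, the $L_r$ operator norms of the blocks therefore satisfy

$$
\sum_i4^{i-k}\|G_{ik}\|
\le\frac12\sum_{s\ge0}4^{-s}+\sqrt r\sum_{s\ge1}\Big(\frac4{\sqrt J}\Big)^s
=\frac23+\frac{4\sqrt r}{\sqrt J-4}\le\frac56 .
$$

So $\|G\|_*\le5/6$, and $I+G$ has an inverse of norm at most $6$.

Apply this inverse to the tuple with $\phi/w_k$ in position $k$ and zero elsewhere, and call the result $\psi$. By (4), $Q^{-1}U_k\phi=\sum_iU_i\psi_i$. Its norm is at most $\|\psi\|_*\le6\cdot4^k\|\phi\|_r/w_k$, which is the first bound.

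For the second, write $Q^{-1}B=B-\sum_{i\ge1}\Lambda_iQ^{-1}U_iV_iB$. The first bound and $\Lambda_i=w_i/2$ give

$$
\|Q^{-1}B\|_r\le\Big(1+3\sum_{i=1}^m4^i\Big)\|B\|_r\le4^{m+1}\|B\|_r .\qquad∎
$$

Lemma 9 holds for every positive law of $Y$. We thus need to know nothing about which candidates the optimizer favors.

### 4.2 Choosing the Parameters

*Proof of Theorem 7.* If $b<\ell$, the exponential mechanism already meets the bound. Otherwise, let $m\ge0$ be the largest integer with $(6J)^m\le b/\ell$. We have

$$
\sum_i\Lambda_ij_i\le\tfrac12J^m\sum_{s\ge0}\Big(\frac3{2J}\Big)^s\le J^m,
$$

so we may take $\Gamma=J^m\log(4N)$. Put $\kappa=\frac12\varepsilon\delta^{1/r}$ and run Algorithm 1 with

$$
\lambda=\frac{\kappa\,(3/2)^m}{48},\qquad\eta=\frac{\kappa}{32\cdot4^m\,\Gamma}.
$$

By Lemmas 5 and 9, for every $x$ and every $\|v\|_\infty\le1$,

$$
\|L\|_r\le2\|u\|_r\le24\lambda(2/3)^m+16\cdot4^m\eta\Gamma=\kappa .
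$$

Lemma 3 now shows that the mechanism is $(\varepsilon,\delta)$-DP.

By Lemma 4, its error is at most

$$
\frac{48(2/3)^m(b+\Gamma)+128\cdot4^m\,\Gamma h^2\log K}{\kappa}
\le\frac{48(2/3)^mb+128(4J)^m\ell}{\kappa}
\le\frac{176\,(2/3)^m\,b}{\kappa}.
$$

The last step uses $(6J)^m\ell\le b$. By the maximality of $m$,

$$
(3/2)^{m+1}=(6J)^{(m+1)\gamma_r}>(b/\ell)^{\gamma_r}.
$$

The error is therefore at most $264\,b^{1-\gamma_r}\ell^{\gamma_r}/\kappa$, as claimed. ∎

With these parameters, the longest sketch takes at most $e^b$ values. So $p^x$ solves a concave program whose size is polynomial in $e^b$ and in the description of the losses. We treat its solution as exact and do not analyze numerical precision.

### 4.3 Consequences

For $A\ge1$, let $r(A)$ be the least integer $r\ge2$ with $A/r\le\gamma_r/4$, and put $c_A=\gamma_{r(A)}/4$. Then $r(A)=O(A\log(2A))$ and $c_A=\Omega(1/\log(2A))$.

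**Corollary 10.** *In the setting of Theorem 7, the following errors are achievable under $(\varepsilon,\delta)$-DP.*

1. *If $\ell\le\sqrt b$ and $\delta\ge b^{-A}$, error $528\,b^{1-c_A}/\varepsilon$.*
2. *For any $\delta\le e^{-2}$, error $O(b^{1-\gamma}\ell^\gamma/\varepsilon)$ with $\gamma=\Theta(1/\log\log(1/\delta))$.*

*Proof.* Take $r=r(A)$ and $r=\lceil\log(1/\delta)\rceil$, respectively. ∎

Suppose the queries are sums over $n$ records, and we want error $\alpha n$ for fixed $\alpha$ and $\varepsilon$. Under the hypotheses of the first part, $n=O(b^{1-c_A})$ records suffice. For large $b$, the value $\delta=b^{-A}$ is then below $n^{-A}$.

**Corollary 11 (Arbitrary Set Families).** *Let $\mathcal Y$ be any nonempty family of nonempty subsets of $[N]$ of size at most $k$. Let $\varepsilon\in(0,1]$ and $k^{-A}\le\delta\le1$. Under $(\varepsilon,\delta)$-DP, one can*

1. *minimize $\sum_{i\in S}q_i(D)$ over $S\in\mathcal Y$ with error at most $528\,k^{2-c_A}\log(4N)/\varepsilon$;*
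2. *minimize $\max_{i\in S}q_i(D)$ over $S\in\mathcal Y$ with error at most $1056\,k^{1-c_A}\log(4N)/\varepsilon$.*

*Proof.* Apply Theorem 7 with $b=k\log(4N)$ and $r=r(A)$. In the first case, the losses divided by $k$ lie in $\mathcal F_0$. In the second, $h=1$ and $K=k$, so $\ell\le2\sqrt k\log(4N)$. ∎

After a change of sign, the second part is an offline version of AboveThreshold for sets. If some admissible set has all its queries above a threshold, it finds one that nearly does.

## 5 Ex-Post Selection

We now fix the accuracy and let the budget depend on the answer. We use the notion of Wu et al. (2019), in the form given by Ghazi et al. (2025). A mechanism is *ex-post $(\tilde\varepsilon,\delta)$-DP* if, for all $D\sim D'$ and all $S$,

$$
\Pr[\mathcal M(D)\in S]\le\sum_{o\in S}e^{\tilde\varepsilon(o)}\Pr[\mathcal M(D')=o]+\delta .
$$

Let the candidates be distinct nonempty binary strings of length at most $2^I$, with losses in $\mathcal F_h$. Let $\mathcal Y_i$ contain those of length at most $2^i$, so that $\log|\mathcal Y_i|\le2^i$. Given a target loss $\tau$, a tolerance $R>0$, an integer $r\ge2$ and $\delta\in(0,1]$, set

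$$
\delta_i=\frac{\delta}{2(i+1)^2},\qquad
\varepsilon_i=\frac{5280\;\delta_i^{-1/r}\,2^{i(1-\gamma_r)}\,\ell^{\gamma_r}}{R}.
$$

Algorithm 2 combines Theorem 7 with the standard doubling method (see Wu et al., 2019).

> **Algorithm 2: Ex-Post Selection**
>
> **Input:** Dataset $D$.
>
> For $i=0,\dots,I$ such that $\mathcal Y_i$ is nonempty:
>
> 1. Select $y\in\mathcal Y_i$ by Theorem 7 with parameters $(\varepsilon_i,\delta_i)$.
> 2. If $f_y(q(D))+\mathrm{Lap}(1/\varepsilon_i)\le\tau+2R$, return $(y,i)$.
>
> Return $\perp$.

**Theorem 12 (Ex-Post Guarantee).** *Assume $\varepsilon_I\le1$. Algorithm 2 is ex-post $(\tilde\varepsilon,\delta)$-DP with $\tilde\varepsilon(y,i)=7\varepsilon_i$ and $\tilde\varepsilon(\perp)=7\varepsilon_I$. If some candidate of length $b^*$ has loss at most $\tau$, then with probability at least $0.89$ it returns $(y,i)$ with $f_y(q(D))\le\tau+3R$ and $2^i<2b^*$.*

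*Proof.* View round $i$ as a mechanism that outputs a candidate or $\perp$. It is $(2\varepsilon_i,\delta_i)$-DP by basic composition. Let $\mu_i,\mu_i'$ be its laws on $D\sim D'$. Then $\bar\mu_i=\min(\mu_i,e^{2\varepsilon_i}\mu_i')$ has mass at least $1-\delta_i$.

The rounds are independent, so replacing every $\mu_i$ by $\bar\mu_i$ removes mass at most $\sum_i\delta_i\le\delta$. The mass that remains on the output $(y,i)$ is at most

$$
\bar\mu_i(y)\prod_{j<i}\bar\mu_j(\perp)\le e^{2\sum_{j\le i}\varepsilon_j}\,\mu_i'(y)\prod_{j<i}\mu_j'(\perp).
$$

Since $\varepsilon_{j+1}\ge\sqrt2\,\varepsilon_j$, the exponent is at most $7\varepsilon_i$. The output $\perp$ is handled in the same way.

For accuracy, note that $\varepsilon_iR\ge5280\cdot2^{i/2}$. So all Laplace variables have absolute value at most $R$, except with probability $0.01$. On this event, any returned candidate has loss at most $\tau+3R$.

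Consider the first round with $2^i\ge b^*$. Its selection has error at most $R/10$. By Markov's inequality, its loss is at most $\tau+R$ with probability at least $0.9$, and it then passes the test. ∎

## 6 Lower Bounds

The following bounds delimit Theorem 7. The first is a packing argument in the style of Hardt and Talwar (2010). The second has the rate of the top-$k$ lower bound of Steinke and Ullman (2017). We include a short proof in our model because we need it for fairly large $\delta$.

**Proposition 13.** *There are instances with losses in $\mathcal F_0$ for which the following hold.*

1. *For $N\ge16$, $b=N\log2$ and $\varepsilon\le1$, every $(\varepsilon,0)$-DP mechanism has error $\Omega(b/\varepsilon)$.*
2. *Let $N=ks$ and $b=k\log s$, where $s$ exceeds an absolute constant. For $\varepsilon\le1/24$ and $\delta\le\varepsilon/\sqrt k$, every $(\varepsilon,\delta)$-DP mechanism has error $\Omega(\sqrt k\log s/\varepsilon)$.*

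With $k=1$, the second bound is $\Omega(b/\varepsilon)$, so allowing $\delta>0$ does not help unless there are few queries. With $s\ge k$, it is $\Omega(\sqrt{b\log N}/\varepsilon)$.

*Proof.* (1) Let records and candidates be vectors in $\{\pm1\}^N$, with neighbors differing by the addition of one record. Let $q$ sum the records, and let $f_y(x)=-\langle y,x\rangle/N$.

Take $t=\lfloor(N/8-1)/\varepsilon\rfloor$ copies of a uniformly random vector $z$. If the error is at most $t/4$, the output is within Hamming distance $N/4$ of $z$ with probability at least $1/2$. On the empty dataset, this probability is at most $e^{-N/8}$ by Hoeffding's inequality. Group privacy gives $1/2\le e^{\varepsilon t-N/8}\le1/e$, a contradiction.

(2) Put $\theta=12\varepsilon/\sqrt k\le1/2$, $W=\lfloor\log s/(6\theta)\rfloor$ and $T=2W-1$. A dataset is a matrix $x\in\{0,\dots,T\}^{k\times s}$. Neighbors are at $\ell_\infty$ distance at most one, and $q$ is the identity. A candidate $y\in[s]^k$ has loss $-\frac1k\sum_ix_{i,y_i}$.

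Consider the walk on $\{0,\dots,T\}$ that steps down with probability $(1+\theta)/2$ and up otherwise, staying put when blocked. It is reversible, with stationary law proportional to $\rho^t$, where $\rho=\frac{1-\theta}{1+\theta}\ge e^{-3\theta}$. Draw the entries of $x$ independently from this law. Obtain $x'$ by one independent step in each entry. Then $(x,x')$ is an exchangeable pair of neighbors.

Let $Y\sim\mathcal M(x)$ and $\bar t=\mathbb E\frac1k\sum_ix_{i,Y_i}$. Define

$$
\Psi=\frac1T\sum_i(x_{i,Y_i}-x'_{i,Y_i})\max(x_{i,Y_i},x'_{i,Y_i}).
$$

Given $(x,Y)$, this is a sum of $k$ independent terms in $[-1,1]$, and the $i$th has mean at least $(\theta x_{i,Y_i}-\frac12)/T$. Writing $\Psi_\pm$ for the positive and negative parts, we get

$$
\mathbb E\Psi\ge\frac{k(\theta\bar t-1/2)}T,\qquad\mathbb E\Psi_-\le\sqrt k+\frac k{2T}.
$$

Swapping $x$ and $x'$ negates the formula for $\Psi$. Privacy and exchangeability therefore give $\mathbb E\Psi_+\le e^\varepsilon\,\mathbb E\Psi_-+k\delta$, and so $\mathbb E\Psi\le2\varepsilon\,\mathbb E\Psi_-+k\delta$. Combining these inequalities yields

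$$
\bar t\le\frac1\theta+\frac T4\le\frac1\theta+\frac W2 .
$$

On the other hand, each entry is at least $W$ with probability $\rho^W/(1+\rho^W)\ge1/(2\sqrt s)$. The expected maximum of a row is thus at least $W(1-e^{-\sqrt s/2})$. For large $s$, the error is at least $W/4=\Omega(\sqrt k\log s/\varepsilon)$. ∎

## 7 Conclusion and Open Problems

For affine losses on few queries and inverse-polynomial $\delta$, the error of private selection is polynomially smaller than the length of the output, whatever the family of candidates. Three questions remain.

First, what is the right exponent? Theorem 6 and Proposition 13 point to $\sqrt b$. Our proof gains only a constant each time the sketch grows by a factor of order $r$, so even a saving in the exponent that is independent of $A$ is open.

Second, does the result hold for all Lipschitz losses? We use the circuit structure only to obtain the pointwise bound on $\partial_v\log a^x$ in Lemma 2.

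Third, our candidates are public. Can the same accuracy be reached when they come from private training runs, while keeping the constant-factor overhead of Ghazi et al. (2025)?
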